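# Robust stability of moving horizon estimation on compact sets without knowledge of the detectability bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust stability is proved for a least-squares moving horizon estimator whose design uses no detectability bound. The system is discrete-time and time-invariant, with continuous maps and no known inputs. The state and disturbance sets are compact, the state set is invariant under the undisturbed dynamics, and optimization problems are solved globally. The arrival cost and the horizon are adapted from residuals, and the discount factor is arbitrary. The estimator is robustly globally asymptotically stable whenever any estimator is, and it then converges under vanishing disturbances. For analytic systems on semianalytic sets its horizon stays bounded, and all sufficiently long fixed horizons work with common gains. For polynomial systems a sufficient fixed horizon depends only on the dimension and the degree. Under exponential detectability with a linear output gain, a tuned periodic reset of the prior weight gives exponential stability at these fixed horizons. Examples separate the results from existing horizon conditions.

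## 1 Introduction

Feedback control and monitoring need the state of a system, which must usually be reconstructed from noisy outputs. Moving horizon estimation (MHE) fits a model trajectory to the last $N$ measurements and summarizes older data in an arrival cost. A stability theory for MHE must say how to choose this cost and how large $N$ has to be.

Rao et al. [1] treated observable systems. Later work assumes incremental input/output-to-state stability (i-IOSS) [2]. Robust global asymptotic stability (RGAS) under bounded disturbances was obtained by Ji et al. [3] for full information estimation and by Müller [4] for MHE. Deniz et al. [5, Theorem 1] stated RGAS with horizon-independent gains for the adaptive arrival cost of [6]. They assume a power-law i-IOSS bound, a stage cost matched to the i-IOSS gains, prior weights bounded above and below, and a horizon computed from all these constants.

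The theory has since advanced considerably. Allan and Rawlings [7] proved exponential stability under exponential detectability and stabilizability. Knüfer and Müller [8] showed that full information estimation is RGAS for every i-IOSS system if a discounted cost is built from the i-IOSS functions. Their MHE result needs a contraction over one horizon. Hu [9] obtained practical stability without that contraction. Schiller et al. [10] derived a short horizon bound from a quadratically bounded i-IOSS Lyapunov function, and Alessandri [11] gave related conditions. In these MHE results the horizon is dictated by the decay rate in a detectability bound. Other horizons are available if a stable observer is already known [12], or if the system splits into an observable and a contracting part [13].

This paper removes the detectability bounds from the design. As in [5], the sets are compact and there are no known inputs. We assume that the state set is invariant under the undisturbed dynamics. Theorem 1 gives one algorithm with the following properties.

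- It is RGAS for every system that admits an RGAS estimator, whatever the values of its parameters. No decay rate, matched cost or upper bound on the prior weights is needed.
- For analytic systems on semianalytic sets, its horizon is bounded uniformly over all data. For other systems the horizon may grow without bound.
- For detectable polynomial systems, a fixed horizon depending only on the dimension and the degree suffices, however slowly undetected errors decay. The gains are common to all longer horizons.

The stage cost in Theorem 1 is discounted, by a factor unrelated to the system. Theorem 2 returns to the undiscounted cost and the smoothed prior of [5]. For exponentially detectable systems in the last two classes, with a linear output gain, it obtains exponential stability at the same fixed horizons by tuning only the prior weight.

Several tools are borrowed. Ascending chain arguments in observability appear in Sontag [14] and Gauthier and Kupka [15]. Selection by discounted scores comes from supervisory control [16], minima of quadratics from max-plus filtering [17], and weight resetting from adaptive estimation [18].

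Section 2 describes the estimator and the assumptions. Section 3 proves the stability results, Section 4 gives two examples, and Section 5 concludes.

## 2 Preliminaries and setup

### 2.1 Notation

We write $|x|$ for the Euclidean norm, $|x|_\Pi^2=x^T\Pi x$, and $\|\boldsymbol w\|_{[0,k-1]}=\max_{0\le j<k}|w_j|$. The classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal L$ and $\mathcal{KL}$ have their usual meaning. Every bounded nondecreasing function $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that tends to zero at zero is majorized by a $\mathcal K_\infty$ function. The $j$-th iterate of a map $F$ is $F^j$.

### 2.2 Problem statement

Consider the system

$$x_{k+1}=f(x_k,w_k),\qquad y_k=h(x_k)+v_k, \tag{1}$$

with $x_k\in\mathcal X\subset\mathbb R^n$, $w_k\in\mathcal W\subset\mathbb R^p$ and $v_k\in\mathbb R^m$. A prior $\bar x_0\in\mathcal X$ is given. Put $F(x)=f(x,0)$, and let $D$ be the diameter of $\mathcal X$.

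**Assumption 1.** The sets $\mathcal X$ and $\mathcal W$ are compact, $0\in\mathcal W$, the maps $f$ and $h$ are continuous, and $F(\mathcal X)\subset\mathcal X$.

This assumption holds throughout. A *trajectory* is a sequence of states $\xi_j\in\mathcal X$ and disturbances $\omega_j\in\mathcal W$ with $\xi_{j+1}=f(\xi_j,\omega_j)$. The stage cost is $\ell(w,v)=|w|^2+|v|^2$. Other positive definite weights reduce to this case by linear changes of $w$ and $y$.

At time $k\ge1$ the horizon is $N_k\ge1$, with $N_{k+1}-N_k\in\{0,1\}$. The window starts at $s_k=\max\{0,k-N_k\}$, and $s_0=0$. Given an arrival cost $\Gamma$, we solve

$$\min\ \Gamma(\xi_{s_k})+\sum_{j=s_k}^{k-1}\lambda^{k-1-j}\,\ell\big(\omega_j,\,y_j-h(\xi_j)\big) \tag{2}$$

over trajectories on $[s_k,k]$. No bound is imposed on the output residuals. Global minimizers exist by Assumption 1, and any one may be used.

**Branches.** Fix $\lambda\in(0,1)$ and $c>0$. A *branch* at time $k$ consists of an offset $\sigma\ge0$, a centre $\bar x\in\mathcal X$, a matrix $\Pi\succeq cI$, and a minimizer $(\xi,\omega)$ of (2) for

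$$\Gamma(\chi)=\lambda^{k-s_k}\big(\sigma+|\chi-\bar x|_\Pi^2\big). \tag{3}$$

Its *score* $S$ is the optimal value, and its *window cost* is $J=S-\lambda^{k-s_k}\sigma$. It also carries an integer $b$, its *origin*. Branches arise in three ways.

- The *initial* branch, at time $0$, has $\sigma=0$, $\bar x=\xi_0=\bar x_0$ and $b=0$. Thus $S=J=0$.
- The *fresh* branch at time $k\ge1$ uses a minimizer of (2) with $\Gamma=0$, whose value is denoted by $\rho_k$. It has $\sigma=1$, $\bar x=\xi_{s_k}$ and $b=s_k$. Thus $S=\lambda^{k-s_k}+\rho_k$ and $J=\rho_k$.
- The *continuation* of a branch to time $k+1$ keeps its origin. If $s_{k+1}=s_k$, it also keeps $\sigma,\bar x,\Pi$. If $s_{k+1}=s+1$, where $s=s_k$, it uses

$$\sigma^+=\lambda\big(\sigma+|\xi_s-\bar x|_\Pi^2\big)+\ell\big(\omega_s,y_s-h(\xi_s)\big),\qquad \bar x^+=\xi_{s+1}. \tag{4}$$

The centre is thus updated by smoothing, as in [5]. Each time a centre is assigned, any matrix $\Pi\succeq cI$ may be chosen, for instance by an adaptive law.

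**The estimator.** Two branches are stored, the *leader* and the *probe*. At time $0$ both equal the initial branch, $\hat x_0=\bar x_0$ and $S_0=0$. Choose any $N_1\ge1$. At each time $k\ge1$, perform the following steps.

1. Continue the leader and the probe, and compute the fresh branch. Let $J^-$ be the window cost of the probe stored at time $k-1$. Let $S^{\rm p},J^{\rm p},b$ be the score, window cost and origin of its continuation.
2. Make a branch of least score among the three the new leader. Its score is $S_k$ and its terminal state is $\hat x_k$.
3. If $S^{\rm p}>2\lambda^{k-b}$, replace the probe by the fresh branch. This is a *restart*.
4. If $k\ge N_k$ and $J^{\rm p}>2^{N_k}(J^-+\rho_k)$, set $N_{k+1}=N_k+1$. Otherwise set $N_{k+1}=N_k$.

In the *fixed-horizon mode*, step 4 is omitted and $N_k=N$. In both modes $\hat x_k$ comes from a minimizer of (2) with the adaptive arrival cost

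$$\Gamma_k(\chi)=\lambda^{k-s_k}\min\big\{\sigma^{\rm l}+|\chi-\bar x^{\rm l}|^2_{\Pi^{\rm l}},\ \ \sigma^{\rm p}+|\chi-\bar x^{\rm p}|^2_{\Pi^{\rm p}},\ \ 1\big\}, \tag{5}$$

where the superscripts refer to the continued leader and probe.

A branch at time $k$ and its continuation satisfy

$$S^+\le\lambda S+\iota,\qquad J^+\le\lambda J+\iota,\qquad S^+\le\lambda S+J^+, \tag{6}$$

where $\iota=|y_k-h(\xi_k)|^2$. To see this, extend the minimizer by $\omega_k=0$ and drop its first entry if the window start moves. By (4), this feasible trajectory has cost $\lambda S+\iota$. The other two inequalities then follow from $\lambda(S-J)\le S^+-J^+\le\lambda S$.

We will also use the *single-prior estimator*. It solves (2) with a fixed horizon $N$, a factor $\lambda\in(0,1]$, and $\Gamma(\chi)=|\chi-\bar x_{s_k}|^2_{\Pi_k}$, where $\Pi_k\succ0$. For $s\ge1$, its prior $\bar x_s$ is the estimate of $x_s$ computed at time $s+N-1$. With $\lambda=1$ this is the least-squares scheme of [5], apart from the choice of $\Pi_k$ and the residual constraint.

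**Definition 1.** System (1) is *i-IOSS* if there are $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K$ such that any two trajectories satisfy

$$|\xi_k-\xi_k'|\le\beta(|\xi_0-\xi_0'|,k)+\gamma_1\big(\|\boldsymbol\omega-\boldsymbol\omega'\|_{[0,k-1]}\big)+\gamma_2\big(\|h(\boldsymbol\xi)-h(\boldsymbol\xi')\|_{[0,k-1]}\big). \tag{7}$$

**Definition 2.** An estimator that computes $\hat x_k$ from $\bar x_0,y_0,\dots,y_{k-1}$ is *RGAS* if there are $\Phi\in\mathcal{KL}$ and $\pi_w,\pi_v\in\mathcal K$ such that, for all solutions of (1), all priors and all $k$,

$$|x_k-\hat x_k|\le\Phi(|x_0-\bar x_0|,k)+\pi_w\big(\|\boldsymbol w\|_{[0,k-1]}\big)+\pi_v\big(\|\boldsymbol v\|_{[0,k-1]}\big). \tag{8}$$

The main theorem needs only a qualitative form of detectability.

**Assumption 2.** For every $\eta>0$ there is $T\ge1$ such that $|F^Tx-F^Tz|\le\eta$ whenever $x,z\in\mathcal X$ and $h(F^jx)=h(F^jz)$ for $0\le j<T$.

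Every i-IOSS system satisfies Assumption 2: choose $T$ with $\beta(D,T)\le\eta$. The assumption is also necessary for the existence of an RGAS estimator (compare [19]). Indeed, the two orbits produce the same estimate at time $T$ from a common prior, so (8) gives $|F^Tx-F^Tz|\le2\Phi(D,T)$.

The horizon will be governed by a different property. Put $g_j(x,z)=h(F^jx)-h(F^jz)$.

**Definition 3.** Let $\nu\ge1$. The system is *$\nu$-determined* if $g_\nu$ vanishes at every point of $\mathcal X\times\mathcal X$ where $g_0,\dots,g_{\nu-1}$ vanish. It is *Lipschitz $\nu$-determined* if $f,h$ are Lipschitz and $|g_\nu|\le K_0\sum_{j<\nu}|g_j|$ on $\mathcal X\times\mathcal X$ for some $K_0$.

Thus $\nu$ undisturbed outputs determine the next one. They need not determine the state.

**Lemma 1.** *Let $f$ be Lipschitz on $\mathcal X\times\mathcal W$.*

*(a) If $F,h$ are polynomial of degree at most $d$, the system is Lipschitz $\nu$-determined for an integer $\nu=\nu(n,d)$ depending only on $n$ and $d$.*

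*(b) If $\mathcal X$ is semianalytic and $F,h$ are real analytic near $\mathcal X$, the system is Lipschitz $\nu$-determined for some $\nu$.*

**Proof.** (a) Regard the coefficients of $F$ and of one scalar output as additional indeterminates. The $g_j$ then lie in a polynomial ring that depends only on $n,d$. Hilbert's basis theorem gives $\nu$ and polynomials $a_j$ with $g_\nu=\sum_{j<\nu}a_jg_j$. Substitute the actual coefficients, for each component of $h$, and bound the $a_j$ on $\mathcal X\times\mathcal X$.

(b) Frisch's theorem [20] states that the ring of germs of real analytic functions along a compact semianalytic set is Noetherian. Since $F(\mathcal X)\subset\mathcal X$, the components of every $g_j$ are such germs along $\mathcal X\times\mathcal X$. For some $\nu$, the components of $g_\nu$ therefore lie in the ideal generated by those of $g_0,\dots,g_{\nu-1}$. The coefficients are again bounded. ∎

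**Lemma 2.** *If the system is $\nu$-determined, there is $\varphi\in\mathcal K_\infty$ such that any two trajectories on $[0,\nu]$ and any $y_0,\dots,y_\nu$ satisfy $|y_\nu-h(\xi_\nu)|^2\le\varphi(r)$, where*

$$r=\sum_{j<\nu}\Big[\ell\big(\omega_j,y_j-h(\xi_j)\big)+\ell\big(\omega_j',y_j-h(\xi_j')\big)\Big]+|y_\nu-h(\xi'_\nu)|^2 .$$

*If the system is Lipschitz $\nu$-determined, one can take $\varphi(r)=K_1r$.*

**Proof.** For $j<\nu$ we have $|\omega_j|,|\omega_j'|\le\sqrt r$ and $|h(\xi_j)-h(\xi_j')|\le2\sqrt r$. Let $\psi(r)$ be the supremum of $|h(\xi_\nu)-h(\xi'_\nu)|$ over all pairs obeying these bounds. It is bounded and nondecreasing. By compactness and Definition 3, $\psi(r)\to0$ as $r\to0$. Take $\varphi\in\mathcal K_\infty$ with $\varphi(r)\ge2\psi(r)^2+2r$.

In the Lipschitz case, $|\xi_j-F^j\xi_0|$ and $|\xi'_j-F^j\xi'_0|$ are $O(\sqrt r)$ for $j\le\nu$. Hence $g_j(\xi_0,\xi_0')=O(\sqrt r)$ for $j<\nu$, and then also for $j=\nu$. Thus $\psi(r)=O(\sqrt r)$. ∎

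## 3 Robust stability under bounded disturbances

The uncertainty acting up to time $k$ is measured by

$$E_k=\lambda^k|x_0-\bar x_0|^2+\sum_{j=0}^{k-1}\lambda^{k-1-j}\ell(w_j,v_j). \tag{9}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\lambda\in(0,1)$ and $c>0$ be arbitrary. There is $\alpha\in\mathcal K_\infty$, depending only on the system, $\lambda$ and $c$, such that the following statements hold.*

*(a) For every $N_1\ge1$, the estimator defined by steps 1–4 satisfies*

$$|x_k-\hat x_k|\le\alpha(E_k),\qquad k\ge0. \tag{10}$$

*It is therefore RGAS, and $|x_k-\hat x_k|\to0$ if $w_k,v_k\to0$.*

*(b) If the system is $\nu$-determined, the same conclusions hold in the fixed-horizon mode for every $N\ge\nu+1$.*

*(c) If the system is Lipschitz $\nu$-determined, the horizon in (a) satisfies, for all data and all $k$,*

$$N_k\le\max\big\{N_1,\ \nu+1,\ \lceil\log_2(1+K_1\lambda^{-\nu})\rceil\big\}.$$

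**Proof.** A *run* is any execution covered by (a) or (b), with any true solution, prior, weights and minimizers. All thresholds below are uniform over runs. The true trajectory is feasible in (2), so $\rho_j\le E_j$. Also $E_j\le\lambda^{j-k}E_k$ for $j\le k$.

*Part 1: for every $\eta>0$ there is $\varepsilon>0$ such that $S_k+E_k\le\varepsilon$ implies $|x_k-\hat x_k|\le\eta$.*

Trace the leader at time $k$ back through its continuations. Let $b$ be its origin, and let $\sigma_b\in\{0,1\}$ and $p_b$ be the offset and centre with which it was created. For $b\le j<s_k$, let $(z_j,\omega_j)$ be the first state and disturbance of its minimizer at the last time the window started at $j$. For $j\ge s_k$, use the current minimizer, so that $z_k=\hat x_k$.

Put $p_j=f(z_{j-1},\omega_{j-1})$ for $b<j\le k$. For $j\le s_k$ this is the centre used while the window started at $j$, and for $j>s_k$ it equals $z_j$. Unrolling (4) gives

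$$S_k\ge\lambda^{k-b}\sigma_b+c\sum_{j=b}^{k}\lambda^{k-j}|z_j-p_j|^2+\sum_{j=b}^{k-1}\lambda^{k-1-j}\ell\big(\omega_j,y_j-h(z_j)\big). \tag{11}$$

Choose $T$ in Assumption 2 for $\eta/2$. Suppose that along a sequence of runs and times we have $S_k+E_k\to0$ but $|x_k-z_k|>\eta$. After passing to a subsequence, $t=\min\{T,k-b\}$ is constant, $x_{k-t}\to x$ and $z_{k-t}\to z$.

By (9) and (11), the quantities $w_j$, $v_j$, $\omega_j$, $y_j-h(z_j)$ and $z_{j+1}-p_{j+1}$ tend to zero for $k-t\le j<k$. Continuity gives $x_k\to F^tx$, $z_k\to F^tz$, and $h(F^jx)=h(F^jz)$ for $j<t$. If $t=T$, this contradicts the choice of $T$.

If $t<T$, then $k-b=t$, and (11) forces $\sigma_b=0$ eventually. The leader then descends from the initial branch, so $b=0$ and $p_0=\bar x_0$. Now (9) and (11) give $|x_0-\bar x_0|\to0$ and $|z_0-\bar x_0|\to0$. Hence $x=z$, again a contradiction.

*Part 2: for every $\eta>0$ and integer $t\ge0$ there is $\delta(\eta,t)\in(0,\eta]$ such that*

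$$0\le k-i\le t,\quad S_i\le\delta(\eta,t),\quad E_k\le\delta(\eta,t)\quad\Longrightarrow\quad S_k\le\eta .$$

The continued leader competes in step 2, so (6) gives

$$S_k\le\lambda S_{k-1}+2|h(x_{k-1})-h(\hat x_{k-1})|^2+2E_k .$$

By Part 1 and uniform continuity of $h$, there is $\delta_1(\eta)\in(0,\eta]$ such that $S_{k-1},E_k\le\delta_1(\eta)$ implies $S_k\le\eta$. Define $\delta(\eta,0)=\eta$ and $\delta(\eta,t+1)=\lambda\,\delta(\delta_1(\eta),t)$. The claim follows by induction.

*Part 3: for all integers $M,L\ge1$ there is $\varepsilon(M,L)>0$ with the following property. If $k\ge L+M$, $N_k\le M$ and $E_k\le\varepsilon(M,L)$, then $(k-L,k]$ contains at most $M+1$ restarts. In the fixed-horizon mode it contains at most one.*

First suppose that the system is $\nu$-determined and $j-s_j\ge\nu+1$. Apply Lemma 2 on $[j-1-\nu,j-1]$ to the probe stored at time $j-1$ and the fresh branch at time $j$. All stage costs involved have weights at least $\lambda^\nu$. With (6), we obtain at time $j$

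$$J^{\rm p}\le\lambda J^-+\varphi\big(\lambda^{-\nu}(J^-+\rho_j)\big). \tag{12}$$

Now consider either mode. Every $j\in(k-L,k]$ satisfies $j>N_j$ and $\rho_j\le\lambda^{-L}E_k$. Let $i<i'$ be consecutive restarts in this interval. Suppose that step 4 does not increase the horizon at any time in $(i,i']$.

Let $J_i,\dots,J_{i'}$ be the window costs of the probe created at time $i$ and of its continuations. Then $J_i=\rho_i$. For $i<j\le i'$ we have $J_j\le2^M(J_{j-1}+\rho_j)$ in case (a), and inequality (12) in case (b). Each recursion has fewer than $L$ steps, and its right side is continuous, increasing and zero at zero. We can therefore choose $\varepsilon(M,L)$ so that

$$\sum_{j=i}^{i'}J_j\le\lambda^{L+M}.$$

This probe has origin $b=i-N_i$, so $i'-b\le L+M$. By the last inequality in (6), its score at time $i'$ is at most

$$\lambda^{i'-b}+\sum_{j=i}^{i'}J_j\le2\lambda^{i'-b}.$$

This contradicts the restart at $i'$. Hence every gap $(i,i']$ contains a horizon increase. There are at most $N_{k+1}-N_1\le M$ increases up to time $k$, and none in the fixed-horizon mode. The claim follows.

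*Part 4: for every $\eta>0$ there is $\varepsilon>0$ such that $E_k\le\varepsilon$ implies $S_k\le\eta$.*

Choose $M\ge1$ with $\lambda^M\le\eta/2$. Choose successively integers $0=t_0<t_1<\dots<t_{M+2}=L$ with

$$2\lambda^{t_r-t_{r-1}}\le\delta(\eta,t_{r-1}),\qquad r=1,\dots,M+2 .$$

Let $\varepsilon$ be the least of $\eta/2$, $\varepsilon(M,L)$ and the numbers $\delta(\eta,t)$ for $t\le L+M$. Suppose $E_k\le\varepsilon$. There are three cases.

- If $k<L+M$, apply Part 2 with $i=0$ and $S_0=0$.
- If $k\ge L+M$ and $N_k>M$, the fresh branch gives $S_k\le\lambda^M+\rho_k\le\eta$.
- Otherwise Part 3 applies, so one of the $M+2$ intervals $(k-t_r,k-t_{r-1}]$ contains no restart. At time $i=k-t_{r-1}$ the probe has origin at most $k-t_r$ and is not replaced. Hence $S_i\le2\lambda^{t_r-t_{r-1}}\le\delta(\eta,t_{r-1})$. Part 2 gives $S_k\le\eta$.

*Part 5: conclusion.*

Take the supremum of $|x_k-\hat x_k|$ over all runs and times with $E_k\le r$. It is nondecreasing in $r$ and at most $D$. By Parts 1 and 4 it tends to zero with $r$. Any $\mathcal K_\infty$ majorant $\alpha$ gives (10). Then (8) holds with

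$$\Phi(r,k)=\alpha(3\lambda^kr^2),\qquad \pi_w(r)=\pi_v(r)=\alpha\Big(\frac{3r^2}{1-\lambda}\Big).$$

If the disturbances tend to zero, so does $E_k$. This proves (a) and (b).

For (c), suppose $k\ge N_k\ge\nu+1$. Then (12) gives $J^{\rm p}\le(1+K_1\lambda^{-\nu})(J^-+\rho_k)$. The horizon can therefore increase only while $N_k\le\nu$ or $2^{N_k}<1+K_1\lambda^{-\nu}$. ∎

**Remark 1.** No contraction over one window is used. In a $\nu$-determined system, a short window that fits the data well continues to fit them for a long time when the disturbances are small. Detectability then acts over the lifetime of the probe, which can be much longer than the window.

The function $\alpha$ was obtained by compactness. Under Lipschitz determinacy the proof also gives a rate.

**Corollary 1.** *Suppose that the system is Lipschitz $\nu$-determined and that (7) holds for undisturbed trajectories. For each fixed horizon $N\ge\nu+1$ there are $\theta,E_*>0$ such that, whenever $0<E_k\le E_*$,*

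$$|x_k-\hat x_k|\le\beta\big(D,\lfloor\theta\ln(1/E_k)\rfloor\big)+\gamma_2(E_k^\theta)+E_k^\theta .$$

**Proof.** Let $B\ge2$ denote a constant depending only on the system, $\lambda$, $c$ and $N$, enlarged as needed. For $T\ge1$, put $\Delta=B^T\sqrt{S_k+E_k}$ and $t=\min\{T,k-b\}$.

The quantities that tended to zero in Part 1 are $O(\lambda^{-T/2}\sqrt{S_k+E_k})$. By Lipschitz continuity, the undisturbed orbits from $x_{k-t}$ and $z_{k-t}$ end within $\Delta/2$ of $x_k$ and $\hat x_k$. Their first $t$ outputs differ by at most $\Delta$. Consequently

$$|x_k-\hat x_k|\le\begin{cases}\beta(D,T)+\gamma_2(\Delta)+\Delta,&t=T,\\ \Delta,&t<T.\end{cases} \tag{13}$$

In the second case, either $\sigma_b=1$, so that $S_k\ge\lambda^T$ and $D\le\Delta$, or both orbits start within $O(\lambda^{-T/2}\sqrt{S_k+E_k})$ of $\bar x_0$.

Next, (6) gives $S_{j+1}\le B(S_j+E_{j+1})$. For $j\ge\nu$, bound $\iota$ by applying Lemma 2 to the leader and the true trajectory. For $j<\nu$, use the second case of (13) with $T=\nu$. After enlarging $B$, we may thus take $\delta(\eta,t)=\eta B^{-t}/2$ in Part 2. Since (12) is linear, we may take $\varepsilon(N,L)=B^{-L}$ in Part 3.

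Repeat Part 4 with $M=N$. Its second case does not occur, so the condition $\lambda^M\le\eta/2$ is not needed. There is at most one restart, so two intervals suffice. For $\eta\le1/2$ their lengths can be chosen $O(\ln(1/\eta))$. Hence there is $r\ge1$ such that $E_k\le\eta^r$ implies $S_k\le\eta$. In particular, $S_k\le E_k^{1/r}$ for small $E_k$.

Choose $\theta>0$ with $\theta(1+\ln B)<1/(2r)$, and set $T=\lfloor\theta\ln(1/E_k)\rfloor$. For small $E_k$ we have $T\ge1$ and $\Delta\le E_k^\theta$. Now apply (13). ∎

Without disturbances, $E_k\le\lambda^kD^2$. If $\beta(D,k)=O(k^{-q})$ and $\gamma_2$ is bounded by a power, as in [5], the error in Corollary 1 is therefore $O(k^{-q})$. The estimator attains this order without knowing $q$.

Under exponential detectability, a single prior suffices at the same horizon.

**Theorem 2.** *Let Assumption 1 hold. Suppose that the system is Lipschitz $\nu$-determined and i-IOSS with $\beta(r,k)\le\zeta(k)r$, $\zeta\in\mathcal L$, and $\gamma_2(r)\le Gr$. Fix $N\ge\nu$, $c>0$ and $T\ge1$ with $\zeta(T)\le1/8$. There is $\mu_0>0$ such that, for every $\mu\in(0,\mu_0]$, the single-prior estimator with $\lambda=1$ and*

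$$\Pi_k=\mu I\quad\text{for }k=N,N+T,N+2T,\dots,\qquad \Pi_k\succeq cI\quad\text{otherwise},$$

*satisfies, with $\kappa=2^{-1/T}$ and a constant $C_\mu$,*

$$|x_k-\hat x_k|\le C_\mu\Big(\kappa^k|x_0-\bar x_0|+\sum_{j=0}^{k-1}\kappa^{k-j}(|w_j|+|v_j|)\Big). \tag{14}$$

**Proof.** Constants denoted by $C$ depend on the system, $N$, $T$ and $c$, but not on $\mu$. For $i\ge0$, put $s=iT$ and

$$e_i=|x_s-\bar x_s|,\qquad d_i=\max_{s\le j<s+N+T}(|w_j|+|v_j|),\qquad q_i=\sqrt\mu\,e_i+d_i .$$

For $0\le t<T$, let $V_t$ be the optimal value and $u_t$ the first state of the minimizer at time $s+N+t$. Comparison with the true trajectory gives $V_0\le\mu e_i^2+Nd_i^2$. Hence

$$|u_0-x_s|\le2e_i+\sqrt{N/\mu}\;d_i . \tag{15}$$

For $t\ge1$, shift the previous minimizer and extend it with zero disturbance. This candidate has zero arrival cost. Since $N\ge\nu$, Lemma 2 applies to the previous minimizer and the true trajectory, and bounds the new residual. Thus

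$$V_t\le V_{t-1}+K_1\big(V_{t-1}+(\nu+1)d_i^2\big).$$

It follows that $V_t\le Cq_i^2$ for all $t<T$.

All estimated disturbances and residuals in this period are therefore at most $Cq_i$. So are the corrections $|u_t-\bar x_{s+t}|$ for $t\ge1$, because their weights are at least $cI$. Each prior $\bar x_{s+t+1}$ is the successor of $u_t$ in its minimizer. Lipschitz continuity now gives, for $t<T$,

$$|u_t-F^tu_0|\le Cq_i,\qquad|\bar x_{s+T}-F^Tu_0|\le Cq_i,\qquad|\hat x_{s+N+t}-F^{N+t}u_0|\le Cq_i . \tag{16}$$

Similarly, $|x_{s+t}-F^tx_s|\le Cd_i$ for $t\le N+T$. Since $|h(u_t)-h(x_{s+t})|\le\sqrt{V_t}+d_i$, we get $|g_t(u_0,x_s)|\le Cq_i$ for $t<T$. Apply (7) to the undisturbed orbits of $u_0$ and $x_s$. With (15) and (16), this yields

$$e_{i+1}\le\tfrac18\big(2e_i+\sqrt{N/\mu}\,d_i\big)+C\big(\sqrt\mu\,e_i+d_i\big).$$

Take $\mu_0=(4C)^{-2}$. Then $e_{i+1}\le e_i/2+C_\mu d_i$. For $s+N\le k<s+N+T$, (15) and (16) also give $|x_k-\hat x_k|\le C_\mu(e_i+d_i)$. After enlarging $C_\mu$,

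$$|x_k-\hat x_k|\le C_\mu\Big(2^{-i}e_0+\sum_{l=0}^{i}2^{l-i}d_l\Big).$$

By causality, we may set $w_j=v_j=0$ for $j\ge k$. An index $j$ occurs in at most $N/T+2$ of the maxima $d_l$. Whenever it occurs in $d_l$, we have $2^{l-i}\le\kappa^{k-j-N-T}$. Also $2^{-i}\le\kappa^{k-N-T}$. This proves (14) for $k\ge N$.

For $k<N$, the undisturbed orbit of $\bar x_0$ has cost at most $C(e_0+d_0)^2$. As $\Pi_k\succeq cI$, the error is at most $C(e_0+d_0)$. The same causality argument gives (14). ∎

**Remark 2.** In Theorem 2 the detectability bounds determine $T$ and $\mu$, but they do not affect the size of problem (2). The price of the short horizon is that the constant $C_\mu$ obtained here may grow exponentially with $T$.

## 4 Examples

The first example compares horizon requirements. The second shows the limits of a single quadratic arrival cost.

### 4.1 Example 1

Let $\mathcal X=[0,1]^2$, $x=(a,b)$, $\vartheta\in[0,1)$ and $f(x,w)=F(x)+w$, with

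$$F(a,b)=\big(4a(1-a),\,g(b)\big),\qquad g(b)=(1-\vartheta)\big(b-b^2/2\big),\qquad h(a,b)=(a,\,ab).$$

The coordinate $b$ is unobservable when $a=0$. Since $0\le g\le1$ and $0\le g'\le1$,

$$|ag(b)-a'g(b')|\le a|b-b'|+|a-a'|\le|ab-a'b'|+2|a-a'| .$$

Hence the system is Lipschitz $1$-determined.

Moreover, $|g(b)-g(b')|\le g(|b-b'|)$ and $g(r)\le r/(1+r/2)$. Thus (7) holds for undisturbed trajectories with $\beta(r,k)=r/(1+kr/2)$ and $\gamma_2(r)=4r$. Theorem 1 applies with $N=2$ for every $\vartheta$, with no retuning. For $\vartheta>0$, the system is i-IOSS with $\beta(r,k)=(1-\vartheta)^kr$ and the same $\gamma_2$, so Theorem 2 applies with $N=1$.

For comparison, the orbits of $(0,r)$ and $(0,0)$ have equal outputs. Their distance after $N$ steps is $(1-\vartheta)^Nr+O(r^2)$.

- If $\vartheta=0$, every i-IOSS bound has $\beta(2r,N)>r$ for small $r$. The contraction conditions of [8, Theorem 14] and [11, Theorem 1] fail at every horizon, and the exponential assumption of [10] fails.
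- If $\vartheta>0$, the decay factor $\eta$ of a quadratically bounded i-IOSS Lyapunov function is at least $(1-\vartheta)^2$. Condition (16) of [10] implies $4\eta^N<1$. For $\vartheta=10^{-3}$ it requires $N\ge693$.

### 4.2 Example 2

Let $\mathcal X=[0,1]$, $\mathcal W=\{0\}$ and $F(x)=2x-x^2$.

**Proposition 1.** *Consider the single-prior estimator with any fixed $N$ and any $\lambda\in(0,1]$.*

*(a) For $h(x)=x^2$, it is not RGAS if its weights have a common positive lower bound.*

*(b) There is a $C^\infty$ output map satisfying Assumption 2 for which it is not RGAS, whatever $N$, $\lambda$ and the positive weights are.*

**Proof.** Let the true state and the measurements be zero. At a time $k\ge N$, let $\bar x$ be the prior and $\chi$ the first state of the minimizer. We show in both cases that, for some $r_0\in(0,1/4]$,

$$|\chi-\bar x|\le\bar x/4\qquad\text{whenever }0<\bar x\le r_0 . \tag{17}$$

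The next prior is then $F(\chi)\ge F(3\bar x/4)>4\bar x/3$. From any arbitrarily small $\bar x_0>0$, the prior therefore eventually exceeds $r_0$. So does the estimate, since $F^N(\chi)\ge F(\chi)$. This contradicts (8).

(a) Let $\Pi_k\ge c$. Comparison with the orbit of $\bar x$ gives

$$c|\chi-\bar x|^2\le\sum_{j<N}(2^j\bar x)^4\le16^N\bar x^4,$$

which implies (17).

(b) On $(0,1)$ use the coordinate $\tau(x)=-\log_2(-\ln(1-x))$. Then $\tau(F(x))=\tau(x)-1$, and $x\sim2^{-\tau(x)}$ as $x\to0$. Let $H_j=\sum_{i\le j}1/i$. Let $I_j$ be the open interval with centre $10j^2+H_j-\lfloor H_j\rfloor$ and radius $1/j$.

The lengths of these intervals tend to zero, and the gaps between them tend to infinity. Every set $\tau+\mathbb Z$ meets infinitely many of them. Indeed, for each large integer $l$ there is $j$ with $H_{j-1}<\tau+l\le H_j$. Choose a smooth $h\ge0$ that is positive exactly on the open set

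$$\tau^{-1}\Big(\bigcup_jI_j\Big)\cup(1/2,\infty).$$

Suppose Assumption 2 fails. Since $F$ is a homeomorphism of $[0,1]$, compactness gives $x\ne z$ with $h(F^{-i}x)=h(F^{-i}z)$ for all $i\ge1$. This backward output sequence is zero for $x=0$ and positive for $x=1$. For interior $x$ it has both zero and positive terms. Hence $x,z\in(0,1)$.

Choose $i$ with $\tau(x)+i\in I_j$ and $j$ large. Since $\tau(z)-\tau(x)$ is fixed and nonzero, $\tau(z)+i$ lies in none of the intervals, and $F^{-i}z<1/2$. The two outputs differ, a contradiction.

Finally, for small $\bar x$, at most one of the $N$ points $\tau(\bar x)-i$, $0\le i<N$, lies in $\bigcup_jI_j$. If it lies in $I_j$, a common shift of at most $2/j$ moves all $N$ points out of the union. Thus there is a state $z$ whose first $N$ outputs vanish, with $z/\bar x\to1$ as $\bar x\to0$. Optimality gives $|\chi-\bar x|\le|z-\bar x|$ for every positive weight. This proves (17). ∎

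In case (a), $|F(x)-F(z)|\le2|x-z|\le2|h(x)-h(z)|^{1/2}$. The system is therefore i-IOSS with $\beta(r,k)=2^{-k}r$ and $\gamma_2(r)=2\sqrt r$. These bounds and the quadratic stage cost have the form admitted in [5]. Yet no quadratic prior weight bounded below, as required there, gives RGAS. The result stated in [5] thus needs a further hypothesis for such weights.

This system is $1$-determined, so Theorem 1(b) gives RGAS with $N=2$. Theorem 1(a) covers the system in case (b), although it gives no bound on the horizon there.

## 5 Conclusions

On compact sets with an invariant state set, least-squares MHE can be made RGAS without knowing any detectability bound. The only further condition is one that every RGAS estimator requires. For analytic systems on semianalytic sets the horizon is bounded. For polynomial systems it can be fixed from the dimension and the degree alone, with gains common to all longer horizons.

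The results assume global minimizers and exclude known inputs. No numerical bound on $\nu(n,d)$ is given, and the gains may be conservative. For systems that are not Lipschitz $\nu$-determined, we do not prove that the adaptive horizon stays bounded.
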